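# Ultra-High Dimensional Single-Index Quantile Regression without a Starting Value or a Known Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially linear single-index quantile regression with $d$ coefficients, at most $s$ of them nonzero, and a link function of smoothness $r\ge2$. Zhang, Lian and Yu (2020) proved that some local minimizer of a SCAD-penalized criterion has the oracle property when $s=o(n^{1/6})$ and $\log d=o(n^c)$, $c<1/2$. They left open how to find such an estimator when $d>n$, and how to decide which covariates belong in the index. We address both questions for sub-Gaussian designs under which the model is uniformly identifiable.

An explicit estimator, given no starting value, recovers the support and the partition and has the oracle limit distribution whenever $s^{2+1/(r-1)}\log(d\vee n)\le n^{1-\nu}$ for some $\nu>0$. It needs signals only of the optimal order $\sqrt{\log(d\vee n)/n}$. If the design satisfies a Poincaré inequality, the estimator can be computed in polynomial time provided also $s^k\log(d\vee n)\le n^{1-\nu}$ for a constant $k$. With boundedly many relevant linear covariates, $k$ is the largest number of times the link crosses a level. A statistical query lower bound matches this exponent.

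**Keywords:** High-dimensional data, oracle property, polynomial time, SCAD, structure identification.

## 1. Introduction

Modern studies often record far more variables than subjects, and the effect of a variable may differ between the center and the tails of the response. Quantile regression (Koenker and Bassett, 1978) describes such heterogeneity, and an index structure adds nonlinearity at the cost of one univariate function. For independent copies of $(y,z,x)$, with $z\in\mathbb R^p$ and $x\in\mathbb R^q$, the partially linear single-index quantile model is

$$y=\eta(z^T\beta_0)+x^T\alpha_0+\varepsilon,\qquad P(\varepsilon\le0\mid z,x)=\tau. \tag{1}$$

Here $\eta$ is unknown, $\|\beta_0\|=1$, and the first nonzero entry of $\beta_0$ is positive. The law of $\varepsilon$ may depend on all the covariates. Write $\gamma_0=(\beta_0,\alpha_0)$, $d=p+q$ and $L=\log(d\vee n)$. The support $S$ of $\gamma_0$ has at most $s$ elements, and $p\ge2$.

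The main result of Zhang, Lian and Yu (2020), their Theorem 3, concerns a spline criterion with $N_n$ basis functions and the SCAD penalty of Fan and Li (2001). It states that one local minimizer selects the right variables and is asymptotically normal. Their Theorem 4 reaches an equivalent estimator by iteration, but only for $d=o(n^{1/2})$ and from a starting value with error $O_p((N_nd)^{-1/2})$. Both results take the division of the covariates into $z$ and $x$ as given.

Among related work, Ma and He (2016) treat single-index quantiles in fixed dimension, and Li and Lv (2018) allow $d^3=o(n)$. For mean regression with fixed $q$, Cui, Guo and Zhang (2024) allow ultra-high $p$, with bandwidth conditions for normality that again keep $s$ below $n^{1/6}$. Tan, Wang and Zhou (2022) obtain a computable oracle estimator for linear quantile regression. Xia, Tong and Li (1999) let the same covariates enter both terms of (1), and Lian and Liang (2016) separate the two groups by penalization in mean regression. Computational limits for Gaussian single-index models are described by Damian et al. (2024) and, under sparsity, by Chen et al. (2026).

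Three difficulties stand between these results and a computable oracle estimator for (1).

1. The criterion is nonconvex, and a linear fit may carry no information about $\beta_0$.
2. Selection at the optimal signal level requires coordinatewise control, although the link is estimated at a nonparametric rate.
3. If the partition is unknown, a linear function of the index can be moved between the two terms.

Our results compare with those of Zhang, Lian and Yu (2020) as follows. The dimension and sparsity entries on the right are the two extremes of the joint condition (2) below.

| | Zhang, Lian and Yu (2020) | This paper |
|---|---|---|
| Estimator | some local minimizer | explicit |
| Dimension | $\log d=o(n^c)$, $c<1/2$ | $\log d$ up to $n^{1-\nu}$ |
| Sparsity exponent, $r=2$ | at most $1/10$ | any value below $1/3$ |
| Sparsity exponent, large $r$ | at most $1/6$ | approaches $1/2$ |
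| Smallest signal | $\gg (N_n+s)/\sqrt n$ | $C\sqrt{L/n}$ |
| Partition | known | known or unknown |
| Computation | $d=o(n^{1/2})$, accurate start | polynomial time, no start, if also $s^kL\le n^{1-\nu}$ |

Our estimator differs from theirs, and the two sets of regularity conditions are not nested. Section 2.2 states the differences.

Several ingredients come from earlier work.

- Zhang, Lian and Yu (2020) linearize the link in their algorithm. Chen et al. (2020) replace the check loss by a quadratic criterion.
- The selection step is the local linear approximation of Zou and Li (2008), analyzed in the manner of Zhang (2013) and Fan et al. (2018).
- The search for a starting value follows the conditional-moment method of Diakonikolas et al. (2025), which Diakonikolas, Kane and Ma (2026) extend to log-concave inputs. It uses the adjusted polynomials of Liu and Li (2022).
- Detecting a wrong fit through a test function of suitable sign is related to Kalai and Sastry (2009) and Diakonikolas et al. (2020).

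Section 2 develops the local procedure and the oracle estimator. Section 3 gives the main theorem, the algorithm and the lower bound. Section 4 contains examples and Section 5 concludes. All lemmas and proofs are in the Appendix.

## 2. Single-Index Quantile Regression from a Crude Starting Value

### 2.1 The Methodology

We treat two settings together. If the partition is known, put $\iota=0$. If it is unknown, put $\iota=1$ and let $z=x$ be the full covariate vector, with $\beta_0$ and $\alpha_0$ having unknown disjoint supports. Recovering $S$ then also recovers the partition. In both settings $\gamma_0$ belongs to

$$\mathcal P=\{\gamma=(\beta,\alpha):\ \|\beta\|=1,\text{ and }\beta^T\alpha=0\text{ if }\iota=1\}.$$

Let $N(\gamma)$ be the matrix with row $(\beta^T,0)$ and, if $\iota=1$, a second row $(\alpha^T,\beta^T)$. To *normalize* $\gamma$ is to scale $\beta$ to unit length and, if $\iota=1$, remove from $\alpha$ its component along $\beta$. The map $\mathcal R$ keeps the $s$ entries of largest absolute value and then normalizes.

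We assume throughout that, for a fixed $\nu\in(0,1)$,

$$s^{\kappa}L\le n^{1-\nu},\qquad \kappa=2+\frac1{r-1}. \tag{2}$$

Set $\lambda_n=\sqrt{L/n}$ and $\delta_n=(n^{-\nu/100}\lambda_n)^{r/(2r-1)}$.

Reserve a main batch of $n-\lfloor n/\log n\rfloor$ observations. Split the rest into $O(\log n)$ small batches of size $m\asymp n/\log^2n$. Each average $\mathbb P_m$ below uses a new small batch. The check loss is $\rho_\tau(t)=t\{\tau-I(t<0)\}$.

Links are fitted in a closed convex class $\mathcal G$ of functions with Hölder norm $O(1)$ of order $r$, invariant under $g\mapsto g(-\,\cdot)$. It must approximate every link allowed by (C3) below within $O(1/n)$ on $[-n,n]$. One choice consists of B-spline series of order $\lceil r\rceil+2$ on $[-3n,3n]$, with knot spacing $1/n$, whose coefficients satisfy the discrete Hölder bounds. This is a polytope of polynomial size.

**Pilot estimator.** Start from a $2s$-sparse $\gamma\in\mathcal P$ and a constant radius $\delta=\delta_0$.

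*Step 1.* Let $\tilde\eta$ minimize $\mathbb P_m\rho_\tau(y-x^T\alpha-g(z^T\beta))$ over $g\in\mathcal G$. Put $V=(\tilde\eta'(z^T\beta)z,\ x)$. If $\delta=\delta_n$, stop and write $\tilde\gamma=\gamma$.

*Step 2.* Minimize $\mathbb P_m\rho_\tau(y-x^T\alpha-g(z^T\beta)-V^T\Delta)$ jointly over $g\in\mathcal G$ and $\Delta$, subject to

$$N(\gamma)\Delta=0,\qquad \|\Delta\|\le\delta,\qquad |\Delta|_1\le3\sqrt s\,\delta .$$

Replace $\gamma$ by $\mathcal R(\gamma+\hat\Delta)$ and $\delta$ by $\max(\delta/2,\delta_n)$. Return to Step 1.

**Quadratic criterion.** Put $\tilde U=z^T\tilde\beta$ and $\tilde\varepsilon=y-x^T\tilde\alpha-\tilde\eta(\tilde U)$. Cut the line into fine bins of length $\ell=\delta_n\log^4n$. Group them into coarse bins of $\lceil\delta_n^{1/r}/\ell\rceil$ consecutive fine bins.

Call a bin *heavy* if, in a new batch, the fraction of values of $\tilde U$ falling in it is at least its length divided by $\log n$. Retain the heavy fine bins that lie in $[-\log n,\log n]$ and in a heavy coarse bin. Let $B(u)$ be the vector of indicators of the retained bins, and let $\chi$ indicate that $\tilde U$ lies in one of them. Define

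$$X=(\chi V,\ B(\tilde U)),\qquad \zeta=\frac{I(|\tilde\varepsilon|\le\delta_n)}{2\delta_n},\qquad \hat H=\mathbb P_m[\zeta XX^T]+N(\tilde\gamma)^TN(\tilde\gamma),$$

where the last matrix is padded with zeros. Let $\hat b$ be the average of $X\{\tau-I(\tilde\varepsilon\le0)\}$ over the main batch. The criterion is

$$\mathcal Q(\gamma)=\min_\theta\Big\{\tfrac12\vartheta^T\hat H\vartheta-\hat b^T\vartheta\Big\},\qquad \vartheta=(\gamma-\tilde\gamma,\ \theta). \tag{3}$$

### 2.2 Oracle Estimator and Its Limit Distribution

Write $w=(z,x)$, $U=z^T\beta_0$, $Q_0=\eta(U)+x^T\alpha_0$ and $D=(\eta'(U)z,\ x)$. Let $f(\cdot\mid w)$ be the conditional density of $\varepsilon$, and put $f_0=f(0\mid w)$. The weighted projection onto functions of the index is $E_{\mathcal M}[\,\cdot\,]=E[f_0\,\cdot\mid U]/E[f_0\mid U]$. Let $\operatorname{dist}(\gamma)=\min_\pm\|(\pm\beta,\alpha)-\gamma_0\|$.

In the following conditions, neither the constant $K\ge1$ nor the positive function $\omega$ depends on $n$.

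**(C1)** $E\exp\{(v^Tw)^2/K^2\}\le2$ for every unit vector $v$, and $U$ has a density bounded by $K$. If $\iota=1$, then also $\|\alpha_0\|\le K$.

**(C2)** $f(\cdot\mid w)\le K$. On $[-1/K,1/K]$ it is $K$-Lipschitz and at least $1/K$.

**(C3)** For some $r\ge2$, with $j=\lceil r\rceil-1$, the functions $\eta,\dots,\eta^{(j)}$ are bounded by $K$ on $\mathbb R$, and $|\eta^{(j)}(u)-\eta^{(j)}(u')|\le K|u-u'|^{r-j}$.

**(C4)** For $j\in S$, $E_{\mathcal M}D_j=m_j(U)$ with $|m_j(u)-m_j(u')|\le K(1+|u|+|u'|)|u-u'|$.

**(C5)** For every Borel function $\phi$:

- (a) $E\{D^Tv+\phi(U)\}^2\ge\|v\|^2/K^2$ whenever $N(\gamma_0)v=0$.
- (b) $E\min\{|\phi(z^T\beta)+x^T\alpha-Q_0|,1\}\ge\omega(a)$ whenever $\gamma\in\mathcal P$ and $\operatorname{dist}(\gamma)\ge a>0$.

Conditions (C2)–(C4) correspond to those of Zhang, Lian and Yu (2020), and (C4) is used only for the limit distribution. In (C1) we ask for sub-Gaussian linear combinations where they ask for bounded coordinates. We do not require the index to have compact support or a density bounded below.

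Condition (C5a) extends their eigenvalue condition to the irrelevant covariates, and (C5b) is a uniform form of identifiability. Some addition of this kind is unavoidable for an estimator that does not know $S$: conditions on the relevant covariates alone allow an irrelevant covariate to duplicate a relevant one. Section 4 verifies (C5) for log-concave designs.

**Theorem 1.** *Assume (C1)–(C3), (C5a) and (2). There is a constant $\delta_0>0$ with the following property. If the starting value is within $\delta_0$ of $\gamma_0$ and independent of the batches used afterwards, then with probability tending to one*

$$\|\tilde\gamma-\gamma_0\|\le\delta_n,\qquad E\{\tilde\eta(U)-\eta(U)\}^2\le C\delta_n^2 .$$

Thus the required accuracy of the starting value does not depend on $n$, $s$ or $d$.

The *oracle estimator* applies Section 2.1 to the relevant covariates with their true partition, so that $\iota=0$ and $L=\log n$. It minimizes (3) and normalizes the result. Let $\tilde D=D_S-E_{\mathcal M}D_S$, and define

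$$\Omega=E[f_0\tilde D\tilde D^T],\qquad \Sigma=\tau(1-\tau)\,\Omega^+E[\tilde D\tilde D^T]\,\Omega^+,$$

where $\Omega^+$ is the Moore–Penrose inverse. Let $\mathcal T=\{v=(v_z,v_x)\in\mathbb R^S:v_z^T\beta_0=0\}$.

**Theorem 2.** *Under the conditions of Theorem 1 and (C4), the oracle estimator satisfies, for every sequence of nonzero $v\in\mathcal T$,*

$$\frac{\sqrt n\,v^T(\hat\gamma_S-\gamma_{0S})}{(v^T\Sigma v)^{1/2}}\xrightarrow{d}N(0,1). \tag{4}$$

**Remark 1.** This is the limit in Theorems 2 and 3 of Zhang, Lian and Yu (2020). The columns of their Jacobian $J$ span $\mathcal T$, and their matrix $W$ satisfies $JWJ^T=\Sigma$. Their statement is (4) with $v=J(J^TJ)^{-1}W^{-1/2}a$.

## 3. Penalized Estimation with Ultra-High Dimensional Covariates

### 3.1 The Oracle Property in Ultra-High Dimension

We first confine $\gamma_0$ to a bounded set. If $\iota=1$, let $\check\alpha=0$. Otherwise let $\check\alpha$ minimize $\mathbb P_m\rho_\tau(y-x^T\alpha)+c_0|\alpha|_1/\sqrt s$. Put

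$$\mathcal C=\{\|\beta\|\le1,\ |\beta|_1\le\sqrt s\}\times\{\|\alpha-\check\alpha\|\le R,\ |\alpha-\check\alpha|_1\le R\sqrt s\}.$$

For now, let the candidate list $\mathcal L$ be a minimal $\delta_1$-net of the $s$-sparse points of $\mathcal P\cap\mathcal C$. The estimator has four stages.

1. Minimize $\mathbb P_m\rho_\tau(y-g(z^T\beta)-x^T\alpha)$ over $g\in\mathcal G$ and $\gamma\in\mathcal L$. Apply $\mathcal R$ to the winning $\gamma$.
2. From this starting value, compute $\tilde\gamma$ and the criterion $\mathcal Q$.
3. Set $\lambda=C_1\lambda_n$ and $\gamma^{(0)}=0$. For $t=1,\dots,\lceil\log n\rceil+1$, let
$$\gamma^{(t)}\in\arg\min_\gamma\ \mathcal Q(\gamma)+\mu\sum_jp'_\lambda(|\gamma_j^{(t-1)}|)\,|\gamma_j|,$$
where $p'_\lambda(u)=\min\{\lambda,(3.7\lambda-u)_+/2.7\}$ is the SCAD derivative. Let $\hat S$ be the support of the last iterate.
4. Compute the oracle estimator as if $\hat S$ were the true support, starting from the normalized restriction of $\tilde\gamma$ to $\hat S$. Use new small batches and the same main batch. Change the sign of the index vector if its first nonzero entry is negative, and call the result $\hat\gamma$.

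If any step is undefined, return an arbitrary value.

**Theorem 3.** *Assume (C1)–(C5) and (2), with the partition known or unknown. The constants $c_0,R,\delta_0,\delta_1,\mu,C_1$ can be chosen so that, if*

$$\min_{j\in S}|\gamma_{0j}|\ge6C_1\sqrt{L/n},$$

*then*

*(i) $\hat\gamma$ satisfies (4);*

*(ii) the support of $\hat\gamma$ equals $S$ with probability tending to one.*

**Remark 2.** Since $\kappa\le3$, condition (2) contains the entire range $s=o(n^{1/6})$, $\log d=o(n^c)$, $c<1/2$. When $d$ is at least a power of $n$, the order of the signal condition cannot be improved. Appendix A.7 gives a model satisfying all our conditions in which no estimator selects consistently at signal level $c\sqrt{\log d/n}$.

### 3.2 A Polynomial-Time Algorithm

Apart from the size of $\mathcal L$, the estimator involves only convex programs of polynomial size. We count these, and singular value decompositions, as polynomial-time operations. It remains to construct a short list.

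Define the symmetric tensors

$$A_j(z)=\nabla_v^j\,\frac{e^{v^Tz}}{Ee^{v^Tz}}\bigg|_{v=0}.$$

For standard Gaussian $z$ these are the Hermite tensors. In general their coefficients are polynomials in the unknown moments of $z$.

Given an integer $k\ge1$, we grow trees of constant depth with nodes in $\mathcal C$, from roots specified in Theorem 4. Nodes at the same depth share their batches. A node $\gamma$ is expanded as follows, where $\varrho$, $J_0$ and $c_1$ are constants.

*Step A.* Cut $[-1/\varrho,1/\varrho]$ into cells $I$ of length $\varrho$. Let $t_I$ be the sample $\tau$-quantile of $y-x^T\alpha$ among the observations of a new batch with $z^T\beta\in I$, or zero if there are none. Put

$$\psi_I=1_{\{z^T\beta\in I\}}\big(1_{\{y-x^T\alpha\le t_I\}}-\tau\big).$$

*Step B.* On another batch, estimate $M_{I,0}=E[\psi_Ix]$ and $M_{I,j}=E[\psi_IA_j(z)]$ for $1\le j\le k$. Do so by substituting median-of-means estimates, with a large multiple of $L$ blocks, for all moments involved. Soft-threshold each entry at $s^{-k/2}/\log n$.

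*Step C.* Unfold each estimate along its first index and take its leading left singular vectors, at most $J_0$ of them. Pad each such vector $u$ with zeros to lie in $\mathbb R^d$. The children of $\gamma$ are the projections of $\gamma\pm c_1u$ onto $\mathcal C$.

The list $\mathcal L$ consists of the normalizations of all nodes with $\beta\ne0$.

### 3.3 Global Convergence of the Computable Estimator

We use one further condition, which is not needed when $k=1$.

**(B1)** $\operatorname{Var}G(z)\le K\,E\|\nabla G(z)\|^2$ for every polynomial $G$.

Say that $\eta$ has *crossing number at most $k$* if, on an interval containing the support of $U$, the function $\eta-t$ changes sign at most $k$ times for every $t$. A link with $k$ monotone pieces has this property.

**Theorem 4.** *Assume (B1) and the conditions of Theorem 3, and consider either of two cases.*

*(a) The link has crossing number at most $k$, and $\alpha_0$ has at most $q_0$ nonzero entries, with $k$ and $q_0$ fixed. The roots are $(0,\alpha)$, with $\alpha$ in a $1/n$-net of the $q_0$-sparse points of the second factor of $\mathcal C$.*

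*(b) There is no further restriction on $\eta$ or $\alpha_0$, and $k$ is a sufficiently large integer depending only on the constants in (C1)–(C5). The only root is $(0,\check\alpha)$.*

*If $s^kL\le n^{1-\nu}$, then for suitable constants the estimator based on the list of Section 3.2 is computable in time polynomial in $n$ and $d$, and satisfies both conclusions of Theorem 3.*

In case (a), $q$ may still be ultra-high. For monotone and unimodal links $k\le2<\kappa$, so polynomial time requires no growth condition beyond (2).

For $k\ge3$ the binding exponent is $k$, and the next result gives evidence that this cost is intrinsic. A *query algorithm of accuracy $\epsilon$* may adaptively request the mean of any square-integrable function of $(y,z)$. Each answer may be wrong by up to $\epsilon$ standard deviations of that function.

**Theorem 5.** *For every $k\ge1$ there is a model (1) with $q=0$, $z\sim N(0,I_p)$ and a fixed link of crossing number at most $k$, which satisfies (C1)–(C5) and (B1) for every $\beta_0$ and has the following property. Suppose $p\ge\max(n,s^3)$, $\epsilon\ge n^{-1/2}$ and $s^k\epsilon^2\to\infty$. For every randomized algorithm making polynomially many queries of accuracy $\epsilon$, there are a vector $\beta_0$ with $s$ entries equal to $s^{-1/2}$, and admissible answers, for which the algorithm finds $S$ with probability $o(1)$.*

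The accuracy to which $n$ observations estimate $p$ means simultaneously is $\epsilon=\lambda_n$. With this choice the hard regime is $s^kL\gg n$, matching Theorem 4(a) up to the factor $n^\nu$. For query algorithms, no single $k$ can serve all models in case (b).

The counting argument behind Theorem 5 is standard (Feldman et al., 2017; Chen et al., 2026). The additional step is to build a quantile model with at most $k$ crossings to which it applies.

### 3.4 Choice of Tuning Parameters

The procedure uses $s$ only as an upper bound. Neither the signal condition nor the limit (4) depends on this bound, so one may take the largest $s$ permitted by the growth conditions. The other tuning constants depend only on $\tau,r,K,\omega,\nu$ and, for Theorem 4, on $k$ and $q_0$. We do not give a data-driven choice of these constants.

## 4. Examples

### 4.1 Example 1 (Log-concave designs)

**Proposition 1.** *Assume (C1) and (C3). Suppose that the vector of distinct covariates is log-concave with covariance at least $K^{-1}$ times the identity. Then (C5) holds if $\iota=0$ and $E\eta'(U)^2\ge1/K$, or if $\iota=1$ and $\operatorname{Var}\eta'(U)\ge1/K$, after enlarging $K$ if necessary.*

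For such designs, a known partition needs only a nonconstant link, and an unknown partition needs only a nonlinear one.

Conditions (C1) and (B1) hold for well-conditioned linear images of independent standard normal or standardized uniform variables. For Gaussian designs with $f_0$ a function of $U$, condition (C4) follows from (C3), because $E[w\mid U]$ is linear.

### 4.2 Example 2 (The sine-bump model)

The link in Example 1 of Zhang, Lian and Yu (2020) rises and then falls over the range of the index, so its crossing number is two. After centering, the independent uniform covariates fall under Example 1. With the four nonzero coefficients of that example, Theorem 4(a) gives exact selection in polynomial time, without a starting value, whenever $\log p\le n^{1-\nu}$ for some $\nu>0$.

## 5. Conclusion

The oracle property in model (1) can be attained by an explicit estimator that is given neither a starting value nor the partition. It holds at the optimal signal level and over a wider range of sparsity and dimension than in Zhang, Lian and Yu (2020).

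We have not shown that $\kappa$ is statistically optimal, and the computational lower bound concerns query algorithms only. The constants in the tree search are large, so the algorithm is a theoretical construction and we report no numerical study. A practical version with data-driven tuning remains open.

## Appendix. Lemmas and Proofs

### A.1 Preliminaries

We write $\lesssim$ for inequality up to a constant and $\lessapprox$ for inequality up to a power of $\log n$. The positive constants $c,C$ may change from line to line, and $n$ is large. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are those of $L^2(P)$ and $L^4(P)$. Expectations are conditional on earlier batches.

Condition (2) gives $s\lambda_n^2\le\lambda_n^{2r/(2r-1)}n^{-\nu/3}$. Also $n^{-1/2}\le\lambda_n\le1$ and $r\ge2$. Hence

$$n^{-0.34}\le\delta_n\le n^{-c},\qquad s\lambda_n^2\le n^{-c}\delta_n^2,\qquad n\delta_n^{3-1/(2r)}\ge1. \tag{5}$$

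Put $F_w(t)=P(\varepsilon\le t\mid w)-\tau$. By (C2), $F_w(t)$ has the sign of $t$, and

$$\min(|t|,1)\lesssim|F_w(t)|\lesssim|t|,\qquad |F_w(t)-f_0t|\lesssim t^2 .$$

A fit $Q_0+e(w)$ has excess risk $\mathcal E(e)=E[\rho_\tau(\varepsilon-e)-\rho_\tau(\varepsilon)]=E\int_0^eF_w(t)\,dt$. Therefore

$$E\min(e^2,|e|)\lesssim\mathcal E(e)\lesssim\|e\|_2^2. \tag{6}$$

For $\gamma\in\mathcal P$ the rows of $N(\gamma)$ are orthogonal and have length at least one. Splitting $v$ into its components in and orthogonal to $\ker N(\gamma_0)$, condition (C5a) gives

$$\|v\|\lesssim\|D^Tv+\phi(U)\|_2+\|N(\gamma_0)v\|\qquad\text{for all }v,\phi. \tag{7}$$

The constraints defining $\mathcal P$ are quadratic, so for $\gamma\in\mathcal P$,

$$\|N(\gamma)(\gamma_0-\gamma)\|\lesssim\|\gamma-\gamma_0\|^2,\qquad \|N(\gamma)-N(\gamma_0)\|\lesssim\|\gamma-\gamma_0\|. \tag{8}$$

**Lemma 1.** *Let $h$ have Hölder norm $O(1)$ of order $r$, with $\|h(U)\|_2\lesssim\delta\le1$.*

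*(a) Let $J$ be an interval of length between $\delta^{1/r}$ and $6\delta^{1/r}$, with $P(U\in J)\ge a\delta^{1/r}$ for some $a\in(0,1]$. With $\sigma_J^2=E[h(U)^2\mid U\in J]$,*

$$\sup_J|h|+\delta^{1/r}\sup_J|h'|\lesssim a^{-r}(\sigma_J+\delta).$$

*(b) $\|h'(U)\|_4\lesssim\delta^c$, where $c$ depends only on $r$.*

*Proof.* (a) A Taylor polynomial $G$ of degree $j=\lceil r\rceil-1$ satisfies $|h-G|+\delta^{1/r}|h'-G'|\lesssim\delta$ on $J$. The set $J'=\{u\in J:|h(u)|\le2\sigma_J\}$ has conditional probability at least $3/4$. Since $U$ has a bounded density, its Lebesgue measure satisfies $|J'|\gtrsim a|J|$. Now apply the Remez and Markov inequalities,

$$\sup_J|G|\le(4|J|/|J'|)^j\sup_{J'}|G|,\qquad \sup_J|G'|\le2j^2|J|^{-1}\sup_J|G|.$$

(b) Tile the line by intervals of length $\delta^{1/r}$. Those of probability below $a\delta^{1/r}$ have total probability $\lesssim aM+M^{-2}$ for every $M\ge1$, and hence $\lesssim a^{2/3}$. Part (a) on the other intervals gives $Eh'(U)^2\lesssim a^{2/3}+a^{-2r}\delta^{2-2/r}$. Take $a=\delta^{1/(4r)}$ and use the boundedness of $h'$. ∎

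### A.2 Proof of Theorem 1

**Lemma 2.** *Fix $\gamma\in\mathcal P$ with $\|\gamma-\gamma_0\|\le\delta$, where $\delta_n\le\delta\le1$. Fix $V$ as in Step 1 and a closed convex set $\mathcal K\subset\{\|\Delta\|\le\delta,\ |\Delta|_1\le3\sqrt s\delta\}$. For $(g,\Delta)\in\mathcal G\times\mathcal K$ put*

$$e=x^T\alpha+g(z^T\beta)+V^T\Delta-Q_0.$$

*Suppose some $(g^*,\Delta^*)\in\mathcal G\times\mathcal K$ has error $\|e^*\|_2\lesssim\delta$. Then, with probability at least $1-n^{-c}$, the minimizer of the check loss on a new batch has error*

$$\|\hat e\|_2\lesssim\|e^*\|_2+\delta^2+n^{-c}\delta .$$

*Proof.* Each $e$ is a uniformly bounded function plus a term $\xi$ with $\|\xi\|_4\lesssim\delta$. Separating $|\xi|\le1$ from $|\xi|>1$ in (6) gives $\mathcal E(e)\ge c\|e\|_2^2-C\delta^4$.

Fix $M\ge1$ and consider the fits with $\|e-e^*\|_2\le M\delta$. For these, $\|(g-g^*)(z^T\beta)\|_2\lesssim M\delta$. Under the sub-Gaussian law of $z^T\beta$, the bounded class $\mathcal G$ has $L^2$ bracketing entropy $O(t^{-1/2})$ at scale $t$. Its Rademacher average over an $L^2$ ball of radius $O(\delta)$ is therefore $O(\delta^{3/4}m^{-1/2}+\delta^{-1/2}m^{-1})$ (van der Vaart and Wellner, 1996, Corollary 2.7.4 and Lemma 3.4.2). By the $\ell_1$ constraint, the linear part has Rademacher average $O(\delta\sqrt{sL/m})$.

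Both averages are at most $n^{-c}\delta^2$ by (5). Symmetrization, contraction and Markov's inequality then show that, with probability at least $1-n^{-c}$, all empirical risk differences from $e^*$ in this set are within $n^{-c}\delta^2$ of their means.

Let $\bar e$ be the point of the segment from $e^*$ to $\hat e$ at distance $\min(M\delta,\|\hat e-e^*\|_2)$ from $e^*$. By convexity its empirical risk is at most that of $e^*$. Thus

$$\|\bar e\|_2^2\lesssim\|e^*\|_2^2+\delta^4+n^{-c}\delta^2,$$

with a constant free of $M$. For large $M$ this forces $\bar e=\hat e$. ∎

Suppose the current iterate is $2s$-sparse and within $\delta$ of $\gamma_0$. Take for $g^*$ the approximation to $\eta$ in $\mathcal G$, whose $L^2$ error is $O(1/n)$. Lemma 2 with $\mathcal K=\{0\}$ shows that Step 1 gives $\|(\tilde\eta-\eta)(U)\|_2\lesssim\delta$. Lemma 1(b) and the Lipschitz continuity of $\tilde\eta'$ then give

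$$\|(V-D)^Tv\|_2\lesssim\delta^c\|v\|\qquad\text{for all }v. \tag{9}$$

For Step 2, let $\Delta^*$ be the projection of $\gamma_0-\gamma$ onto $\ker N(\gamma)$. It is $5s$-sparse with norm at most $\delta$, so it is feasible. By (8) it differs from $\gamma_0-\gamma$ by $O(\delta^2)$. Taylor's formula and (9) give $\|e^*\|_2\lesssim\delta^{1+c}$.

Let $(\hat g,\hat\Delta)$ be the solution, and put $v=\hat\Delta-\Delta^*$ and $\phi=\hat g-\eta$. Lemma 2 yields

$$\|\phi(z^T\beta)+V^Tv\|_2\lesssim\delta^{1+c}+n^{-c}\delta .$$

Since $\|v\|\le2\delta$, we have $\|\phi(U)\|_2\lesssim\delta$. Lemma 1(b) and Taylor's formula give $\|\phi(z^T\beta)-\phi(U)\|_2\lesssim\delta^{1+c}$. Also $\|N(\gamma_0)v\|\lesssim\delta^2$ by (8). Now (7) and (9) imply $\|v\|\lesssim\delta^{1+c}+n^{-c}\delta$.

Near $\gamma_0$, the map $\mathcal R$ multiplies the distance to $\gamma_0$ by at most a constant, and its output is $2s$-sparse. For small $\delta_0$ the next iterate is therefore within $\delta/2$ of $\gamma_0$. A union bound over the $O(\log n)$ rounds completes the proof. ∎

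### A.3 Expansion of the Quadratic Criterion

Condition on a pilot satisfying Theorem 1, and write $\delta=\delta_n$. Divide the indicator of each retained bin $I$ by $\sqrt{\pi_I}$, where $\pi_I=P(\tilde U\in I)$. This does not change $\mathcal Q$. Put

$$H=E[f_0XX^T]+N(\tilde\gamma)^TN(\tilde\gamma).$$

For $T\subset\{1,\dots,d\}$, a subscript $T$ on these matrices and vectors keeps the coordinates in $T$ and all $\theta$-coordinates. Let $\hat\gamma^T$ minimize $\mathcal Q$ over vectors supported on $T$. We write $\langle\cdot,\cdot\rangle$ for the inner product and pad vectors with zeros as needed.

**Lemma 3.** *The following hold with probability tending to one.*

*(a) The eigenvalues of $H$ lie in $[c,C]$. For every fixed $M$, $\max_{|T|\le Ms}\|(\hat H-H)_{TT}\|=o(1)$.*

*(b) Fix at most $d+1$ pairs $(T,a)$ with $S\subset T$, $|T|\le s+1$, and $a$ a unit vector supported on $T$. Uniformly over these pairs,*

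$$\langle a,\hat\gamma^T-\gamma_0\rangle=\langle a,\hat H_{TT}^{-1}(\hat b-E\hat b)_T\rangle+O(n^{-c}\lambda_n),$$

*and the right side is at most $C\lambda_n$ in absolute value.*

*Proof.* Call an event negligible if its probability is $O(e^{-c\log^2n})$. The variables below have moments at most polynomial in $n$, so negligible events do not affect the bounds. The event $|U-\tilde U|>\delta\log n$ is negligible.

**The bins.** By Chernoff's bound, with probability tending to one, each bin meeting $[-\log n,\log n]$ is heavy if its probability exceeds twice the threshold, and is not heavy if its probability is below half the threshold. Condition on this event.

Retained bins then have $\pi_I\ge\ell/(2\log n)\ge\delta$. So there are at most $1/\delta$ of them, and $|B^T\theta|\le\delta^{-1/2}\|\theta\|$. For every fixed $M$, $P(\chi=0)\le P(|\tilde U|>M)+O(1/\log n)$. Hence $P(\chi=0)\to0$.

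The probability that exactly one of $U,\tilde U$ lies in a given fine bin is $O(\delta\log n)=o(\pi_I)$. Together with (9), this gives, uniformly in $\vartheta=(v,\theta)$,

$$\|X^T\vartheta-D^Tv-B(U)^T\theta\|_2=o(\|\vartheta\|). \tag{10}$$

By (7), (8) and (10), $\|v\|\lesssim\|X^T\vartheta\|_2+\|N(\tilde\gamma)v\|+o(\|\vartheta\|)$. Also $\|\theta\|=\|B(\tilde U)^T\theta\|_2\le\|X^T\vartheta\|_2+C\|v\|$. These inequalities give the lower eigenvalue bound for $H$. The upper bound follows from (C1).

**The bias.** Let $h=\eta-\tilde\eta$, and let $u_I$ be the midpoint of $I$. Put $\theta_I^*=\sqrt{\pi_I}\,h(u_I)$ and $\vartheta^*=(\gamma_0-\tilde\gamma,\theta^*)$. We have $\tilde\varepsilon=\varepsilon+\tilde e$, where

$$\tilde e=h(U)+V^T(\gamma_0-\tilde\gamma)+O((U-\tilde U)^2).$$

Enlarge each coarse bin that contains a retained bin to a concentric interval $J$ of three times its length. Lemma 1(a) applies to $J$ with $a=1/(4\log n)$. These intervals overlap at most three times, so

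$$\sum_JP(U\in J)\sup_J|h'|^2\lessapprox\delta^{2-2/r},\qquad \max_J\sup_J|h|\lessapprox\bar\delta:=\delta^{1-1/(2r)} .$$

Off a negligible event, $\tilde U\in I$ implies $U\in J$ and $|h(U)-h(u_I)|\le\ell\sup_J|h'|$. It follows that

$$\|\chi\tilde e-X^T\vartheta^*\|_2\lessapprox\delta^{2-1/r},\qquad \|\tilde e\|_2+\|\vartheta^*\|\lesssim\delta .$$

Moreover $\chi|\tilde e|\lessapprox\bar\delta$ off a negligible event, and $X^T\vartheta^*$ has sub-Gaussian norm $\lessapprox\bar\delta$.

By (C2), $|E[\zeta\mid w]-f_0|\lesssim\delta+|\tilde e|$ and $E\hat b=-E[XF_w(-\tilde e)]=E[X\{f_0\tilde e+O(\tilde e^2)\}]$. Write $\bar H=E\hat H$. Using (8) and $\bar\delta\delta\le\delta^{2-1/r}$, we obtain

$$\|\bar H-H\|\lessapprox\bar\delta,\qquad \|E\hat b-\bar H\vartheta^*\|\lessapprox\delta^{2-1/r}. \tag{11}$$

**Fluctuation of $\hat H$.** Fix a function $Z(w)$ of sub-Gaussian norm $O(1)$ and a unit vector $a$ with $\theta$-part $a_\theta$. Hölder's inequality with exponents $1+\log n$ and $1+1/\log n$ gives

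$$E|Z|^j(B(\tilde U)^Ta_\theta)^2\le(Cj\log n)^{j/2}.$$

Since $E[\zeta^j\mid w]\le K\delta^{1-j}$, we get, for all $j\ge2$,

$$E|\zeta ZX^Ta|^j\le j!\,(C\log n)^j\,\delta^{-1}\delta^{-3(j-2)/2}.$$

Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

$$|(\mathbb P_m-E)\,\zeta ZX^Ta|\lessapprox\sqrt{\frac t{n\delta}}+\frac t{n\delta^{3/2}}. \tag{12}$$

Apply (12) with $Z=\chi V^Tv$, letting $v$ and $a$ range over $1/4$-nets for all $|T|\le Ms$. It suffices to take $t\asymp sL+1/\delta$, which is $\lesssim n\delta^{2-1/(2r)}$ by (5). This controls every block except the $\theta\theta$ block.

That block is diagonal. Its summands are nonnegative, have bounded means and are at most $\delta^{-2}$. Its deviation is therefore $\lessapprox(n\delta^2)^{-1/2}$. Using (5) once more,

$$\max_{|T|\le Ms}\|(\hat H-\bar H)_{TT}\|\lessapprox\delta^{(1-1/r)/2}. \tag{13}$$

With (11), this proves (a).

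**The expansion.** Since $S\subset T$, the normal equations give

$$\langle a,\hat\gamma^T-\gamma_0\rangle=\Big\langle a,\ \hat H_{TT}^{-1}\big[(\hat b-E\hat b)+(E\hat b-\bar H\vartheta^*)-(\hat H-\bar H)\vartheta^*\big]_T\Big\rangle .$$

By (11), the second term is $\lessapprox\delta^{2-1/r}=n^{-\nu/100}\lambda_n$.

In the third term, replace $\hat H_{TT}^{-1}$ by $\bar H_{TT}^{-1}$. Since $\gamma_0-\tilde\gamma$ is $3s$-sparse, two applications of (13) show that the change is $\lessapprox\delta^{2-1/r}$. To the remaining expression apply (12), with $Z$ a multiple of $X^T\vartheta^*$ and $t\asymp L$. As $\lambda_n\le\delta$, the result is $\lessapprox\bar\delta\delta^{-1/2}\lambda_n\le\delta^{1/4}\lambda_n$.

Finally, given $\hat H$, the first term is a centered average over the main batch. Each summand is the sum of a variable with sub-Gaussian norm $O(1)$ and a variable of variance $O(1)$ bounded by $C\delta^{-1/2}$. Bernstein's inequality bounds it by $C(\lambda_n+\delta^{-1/2}\lambda_n^2)\lesssim\lambda_n$, uniformly over the pairs. ∎

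### A.4 Proof of Theorem 2

Here $d=|S|$ and $L=\log n$. Take $\|v\|=1$. By (C5a), $\Omega$ is uniformly positive definite on $\mathcal T$. It annihilates $(\beta_0,0)$, because $D^T(\beta_0,0)=U\eta'(U)$. Thus $a=\Omega^+v$ lies in $\mathcal T$, has norm of order one, and solves $\Omega a=v$.

Put $m_a=\sum_ja_jm_j$. Let $\vartheta_a=(a,\theta_a)$, with $\theta_{a,I}=-\sqrt{\pi_I}\,m_a(u_I)$. By (C4) and (2),

$$\|B(\tilde U)^T\theta_a+\chi m_a(U)\|_2\lessapprox\sqrt s\,\delta_n\le n^{-c}.$$

Also $\|m_a(U)\|_4\lesssim\|D^Ta\|_4\lesssim1$ and $P(\chi=0)\to0$. With (9), this gives

$$\|X^T\vartheta_a-\tilde D^Ta\|_2\to0. \tag{14}$$

The variable $f_0\tilde D^Ta$ is orthogonal to every function of $U$, and $N(\tilde\gamma)a\to0$. By (10) and (14), uniformly over unit vectors $\vartheta=(v_1,\theta)$,

$$\vartheta^TH\vartheta_a=v_1^T\Omega a+o(1)=v_1^Tv+o(1).$$

Hence $\hat H^{-1}(v,0)=\vartheta_a+o_p(1)$ by Lemma 3(a). This error is independent of the main batch, and $\|\operatorname{Cov}\hat b\|\lesssim1/n$. Lemma 3(b) therefore gives

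$$\langle v,\hat\gamma^S-\gamma_0\rangle=\vartheta_a^T(\hat b-E\hat b)+o_p(n^{-1/2}).$$

By (14) and $\|\tilde e\|_2\to0$, the summands of $\vartheta_a^T\hat b$ differ by $o(1)$ in $L^2$ from $\tilde D^Ta\,\{\tau-I(\varepsilon\le0)\}$. The latter has mean zero, variance $v^T\Sigma v\asymp1$, and bounded fourth moment. The main batch has size $n(1-o(1))$, so Lyapunov's theorem gives (4) for $\hat\gamma^S$.

It remains to normalize. Lemma 3(b) gives $\|\hat\gamma^S-\gamma_0\|\lesssim\sqrt s\lambda_n\to0$. Since $v_z^T\beta_0=0$, normalization changes the contrast by

$$(\|\hat\beta^S\|^{-1}-1)\,v_z^T(\hat\beta^S-\beta_0).$$

This is $o_p(n^{-1/2})$, by the limit just proved applied to $(v_z,0)$. ∎

### A.5 Proof of Theorem 3

**Lemma 4.** *For suitable $c_0,R,\delta_1$, the following hold with probability tending to one.*

*(a) $\gamma_0\in\mathcal C$.*

*(b) Let $\mathcal L\subset\mathcal P$ be independent of the batch used in stage 1 and lie within a bounded distance of $\gamma_0$. Suppose $\log|\mathcal L|\lesssim sL$ and $\min_{\mathcal L}\operatorname{dist}\le\delta_1$. Then stage 1 returns a point with $\operatorname{dist}\le\delta_0$.*

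*Proof.* (a) For $\iota=1$ take $R=K$. For $\iota=0$, write $\Delta=\alpha-\alpha_0$ and $[\Delta]=\|\Delta\|+|\Delta|_1/\sqrt s$.

By (C5a) and the fourth-moment bound from (C1), $E|x^T\Delta|\gtrsim\|\Delta\|$. Since $\eta$ is bounded, (6) shows that moving from $\alpha_0$ to $\alpha$ increases the population loss by at least $c\|\Delta\|-C$. The penalty increases by at least $c_0(|\Delta|_1/\sqrt s-2\|\Delta\|)$. For $c_0\le c/3$, the total increase is at least $c_0[\Delta]-C$.

On $[\Delta]\le R$, the empirical fluctuation is $O_p(R\sqrt{sL/m})=o_p(1)$ by symmetrization and contraction. For large $R$, convexity places the minimizer in this set.

(b) Fix $a,M>0$ and a finite $a$-net of $\mathcal G$ in the uniform norm on $[-M,M]$, of size independent of $n$. Replacing $g$ by its neighbor in the net changes the loss by at most $a+C\,I(|z^T\beta|>M)$. The excess losses are uniformly sub-Gaussian, and $\log|\mathcal L|=o(m)$.

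Take a union bound over the list, the net and these indicators, and then let $a\to0$ and $M\to\infty$. This shows that the empirical excess risk converges to $\mathcal E$ uniformly over $\mathcal G\times\mathcal L$.

The winner thus has $\mathcal E\le C\delta_1^2+o_p(1)$. By (6) and (C5b), a candidate with $\operatorname{dist}\ge a$ has $\mathcal E\gtrsim\omega(a)^2$. Choose $a$ small enough relative to $\delta_0$ to allow for the map $\mathcal R$, and then choose $\delta_1<1$ small. ∎

The net of Section 3.1 satisfies the hypotheses of (b). Replacing $(\beta_0,\eta)$ by $(-\beta_0,\eta(-\,\cdot))$ preserves the model and the conditions. We may therefore suppose that the starting value is within $\delta_0$ of $\gamma_0$, and restore the sign at the end. Theorem 1 and Lemma 3 now apply.

**Curvature.** Let $\hat G$ be the Hessian of $\mathcal Q$, a positive semidefinite Schur complement of $\hat H$. By Lemma 3(a), its principal submatrices of order at most $Ms$ have eigenvalues in $[c,C]$, with $c,C$ free of $M$.

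Suppose $|v|_1\le6\sqrt s\|v\|$. Sort the entries of $v$ by absolute value into blocks of $Ms$. The norms of all blocks after the first sum to at most $6\|v\|/\sqrt M$. For large $M$, the triangle inequality for $\|\hat G^{1/2}\cdot\|$ gives

$$v^T\hat Gv\ge c_*\|v\|^2 \tag{15}$$

for a constant $c_*>0$. Set $\mu=c_*/6$.

**The restricted minimizer.** Let $\gamma^o=\hat\gamma^S$. Apply Lemma 3(b) with $T=S\cup\{j\}$ and $a$ the $j$th coordinate vector, for every $j$. For $j\in S$ this gives $|\gamma_j^o-\gamma_{0j}|\le C\lambda_n$. For $j\notin S$, block elimination gives

$$|\partial_j\mathcal Q(\gamma^o)|\le\hat G_{jj}\,|\hat\gamma_j^{S\cup\{j\}}|\le C\lambda_n.$$

For large $C_1$, therefore,

$$\min_{j\in S}|\gamma_j^o|\ge5\lambda,\qquad \nabla_S\mathcal Q(\gamma^o)=0,\qquad |\nabla\mathcal Q(\gamma^o)|_\infty\le\mu\lambda/2 .$$

**Selection.** Let $A_t=\{j:|\gamma_j^{(t)}-\gamma_j^o|>\lambda\}$, so that $A_0=S$. Suppose $A=A_{t-1}$ has at most $s$ elements. Outside $A$, the penalty weight is zero on $S$ and $\mu\lambda$ off $S$. Inside $A$ it is at most $\mu\lambda$. Moving from $\gamma^o$ to $\gamma^o+v$ thus increases the $t$th objective by at least

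$$\tfrac12v^T\hat Gv+\tfrac12\mu\lambda|v_{(S\cup A)^c}|_1-\tfrac32\mu\lambda|v_A|_1 .$$

If this quantity is nonpositive, then $|v|_1\le6\sqrt s\|v\|$, and (15) gives

$$\|v\|\le3\mu\lambda\sqrt{|A|}/c_*=\lambda\sqrt{|A|}/2.$$

A minimizer therefore exists, and $|A_t|\le|A_{t-1}|/4$. After $\lceil\log n\rceil$ steps the set is empty, and the next iterate equals $\gamma^o$. Hence $\hat S=S$ with probability tending to one.

**The refit.** On this event, stage 4 coincides with the oracle estimator started from the normalized restriction of $\tilde\gamma$ to the true set $S$. That starting value has error $O(\delta_n)$. It is independent of the main batch and of the new small batches, so Theorem 2 applies to it.

By Lemma 3(b), each coordinate of the unnormalized refit has error at most $C\sqrt{\log n/n}\le\lambda$. All coordinates in $S$ are therefore nonzero and have the correct signs. The final sign rule thus selects the representation specified in (1). This proves (i) and (ii). ∎

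### A.6 Proof of Theorem 4

The next lemma shows that the residual sign of an inaccurate fit correlates with a polynomial of degree $k$. It holds however the noise distribution depends on $w$.

Let $\omega_1=\omega(\delta_1)$ and $\xi=x^T(\alpha_0-\alpha)$. In case (a), assume $\|\alpha-\alpha_0\|\le1/n$ and put $\sigma=0$. In case (b), assume $\|\alpha-\alpha_0\|\le2R$ and put $\sigma=1$.

**Lemma 5.** *There are a constant $c_2>0$ and polynomials $\Gamma_t$, $t\in\mathbb R$, of degree at most $k$ and with uniformly bounded coefficients, with the following property. If $t=t(w)$ takes finitely many values and $e=t-\eta(U)-\xi$ satisfies $E\min(|e|,1)\ge\omega_1$, then*

$$E\big[F_w(e)\{\Gamma_t(U)-\sigma\xi\}\big]\ge c_2 .$$

*Proof.* The hypothesis implies $P(|e|\ge\omega_1/2)\ge\omega_1/2$.

*Case (a).* Choose one zero $u_i$ of $\eta-t$ at each of its sign changes, and put

$$\Gamma_t(u)=\pm\prod_i\frac{u-u_i}{1+|u_i|}.$$

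Take the sign for which $\Gamma_t(U)\{t-\eta(U)\}\ge0$. The coefficients are bounded in terms of $k$.

For a large constant $M$, the event $\{|e|\ge\omega_1/2,\ |\xi|\le\omega_1/4,\ |U|\le M\}$ has probability at least $\omega_1/4$. On it,

$$|U-u_i|\ge|t-\eta(U)|/K\ge\omega_1/(4K),\qquad 1+|u_i|\le1+M+|U-u_i|.$$

So $F_w(e)\Gamma_t(U)\ge c$ on this event. The product can be negative only when $|e|\le|\xi|$. Its negative part thus has expectation $\lesssim E|\xi|(1+|U|)^k\to0$.

*Case (b).* Let $Y=\eta(U)+\xi$, and let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. The product $F_w(e)([t]_M-[Y]_M)$ is nonnegative. It is at least a constant on $\{|e|\ge\omega_1/2,\ |Y|\le M-1\}$. Its mean is therefore at least some $3c_2>0$ for all large $M$. Fix such an $M$ with $E|Y-[Y]_M|\le c_2$.

The links allowed by (C3) form a totally bounded set in the norm $\sup_ue^{-u^2/K^2}|g(u)|$. By the classical weighted approximation theorem for a Gaussian weight, every bounded continuous function is a limit of polynomials in this norm. By (C1), one member $G$ of a fixed finite family of polynomials therefore satisfies $E|G(U)-\eta(U)|\le c_2$.

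Let $k\ge1$ bound the degrees in this family, and take $\Gamma_t=[t]_M-G$. Since $|F_w|\le1$, the claim follows. ∎

Call a node *good* if $\beta\ne0$ and its normalization has $\operatorname{dist}\le\delta_1$. Let $\gamma$ be a node that is not good, with $\alpha$ as above. Put $h=(h_z,h_x)=\gamma_0-\gamma$. Both points lie in $\mathcal C$, so $\|h\|\lesssim1$ and $|h|_1\lesssim\sqrt s$. We show that, with probability tending to one, some child is closer to $\gamma_0$ by a fixed amount.

**One tensor detects $h$.** Any function $\phi(z^T\beta)+x^T\alpha$ can be rewritten in the same form using the normalization of $\gamma$. If $\beta=0$, it can be rewritten using a unit index vector orthogonal to $\beta_0$. Thus (C5b) applies in either case.

Use Lemma 5 with $t=t_I$ on $\{z^T\beta\in I\}$ and $t=0$ outside the cells. On a cell, $E[\psi_I\mid w]=F_w(e)$. Discarding $\{|z^T\beta|>1/\varrho\}$ costs $O(\varrho)$. Replacing $U=z^T\beta+z^Th_z$ by $u_I+z^Th_z$, with $u_I$ the midpoint of the cell, also costs $O(\varrho)$. For a small constant $\varrho$,

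$$\sum_IE\big[\psi_I\{\Gamma_{t_I}(u_I+z^Th_z)-\sigma x^Th_x\}\big]\ge c_2/2 .$$

The variable $\langle A_j(z),h_z^{\otimes j}\rangle$ is a monic polynomial of degree $j$ in $z^Th_z$, with bounded coefficients. Each $\Gamma_{t_I}(u_I+z^Th_z)$ is therefore a combination of these variables, $0\le j\le k$, with bounded coefficients.

The constant terms contribute $o_p(1)$. Indeed, the batch mean of $\psi_I$ is at most $1/m$ in absolute value, and the empirical distribution function converges uniformly in the threshold. The number of cells is constant, so for some $I$,

$$|\langle M_{I,j},h_z^{\otimes j}\rangle|\ge c\ \text{ for some }1\le j\le k,\qquad\text{or}\qquad \sigma|\langle M_{I,0},h_x\rangle|\ge c. \tag{16}$$

**The tensors have bounded Frobenius norm.** The generating function gives $EA_j=0$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$, it also gives $\partial_{z_i}\langle A_j,T\rangle=j\langle A_{j-1},T_i\rangle$. By (B1) and induction,

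$$E\langle A_j,T\rangle^2\le K^j(j!)^2\|T\|_F^2.$$

Since $|\psi_I|\le1$, it follows that $\|M_{I,j}\|_F\lesssim1$. For $M_{I,0}$ and $M_{I,1}$ this bound follows from (C1) alone.

**Estimation preserves both facts.** Each tensor entry is a fixed polynomial in means of variables with bounded second moments. The median-of-means estimates of all these means have error $O(\sqrt{L/m})$ with probability tending to one. Because $s^kL\le n^{1-\nu}$, the resulting entrywise error is below the threshold $s^{-k/2}/\log n$.

Each thresholded entry is then no larger in absolute value than the true entry, and differs from it by at most twice the threshold. So $\|\hat M_{I,j}\|_F\lesssim1$. The inner products in (16) change by $O(1/\log n)$, because $|h|_1\lesssim\sqrt s$.

**A child makes progress.** Let $\sigma_i$ and $u_i$ be the singular values and padded left singular vectors of the unfolded estimate singled out by (16). Then $\sum_i\sigma_i^2\langle u_i,h\rangle^2\ge c$, while $\sum_i\sigma_i^2\le C$ and hence $\sigma_i^2\le C/i$.

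For suitable constants $J_0$ and $c_1$, some $i\le J_0$ therefore has $|\langle u_i,h\rangle|\ge c_1$. With the right sign, $\|h\mp c_1u_i\|^2\le\|h\|^2-c_1^2$. Projection onto $\mathcal C$ cannot increase the distance to $\gamma_0$. In case (a) this child has the same $\alpha$, since $\sigma=0$ and $\mathcal C$ is a product set.

Start from a root whose $\alpha$ satisfies the assumption preceding Lemma 5, and follow these children. The squared distance is initially bounded and falls by $c_1^2$ at each step. A good node thus appears within constant depth, with probability tending to one.

There are at most $(Cnd)^{q_0}$ roots in case (a) and one in case (b). Each has a bounded number of descendants, and each tensor has at most $d^k$ entries. Hence the list is built in polynomial time and satisfies Lemma 4(b). The rest of the proof of Theorem 3 applies unchanged. ∎

### A.7 Proofs of Theorem 5 and Remark 2

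**The model.** Let $Z\sim N(0,1)$, and let $G$ minimize $E\log\cosh G(Z)$ over monic polynomials of degree $k$. The objective is continuous and coercive, so a minimizer exists. The first-order conditions say that $\varphi=\tanh G$ is orthogonal to every polynomial of degree below $k$.

Let $y\in[0,1]$ have conditional density

$$\Lambda_\beta(y,z)=1+\tfrac12\varphi(z^T\beta)(1-2y)\in[\tfrac12,\tfrac32].$$

Its $\tau$-quantile $\eta(z^T\beta)$ solves $\eta+\frac12\varphi\,\eta(1-\eta)=\tau$. Thus $\eta$ is a smooth, strictly decreasing function of $\varphi$, with values in a compact subset of $(0,1)$. It is a strictly monotone function of $G$, so its crossing number is at most $k$. All derivatives of $\varphi$ are bounded.

Conditions (C1)–(C3) follow, and (B1) is the Gaussian Poincaré inequality. Condition (C4) holds because $E_{\mathcal M}D_j=\beta_jU\eta'(U)$. Proposition 1 gives (C5).

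**The lower bound.** Let $P_*$ be the law under which $y$ is uniform and independent of $z$. The Hermite expansion of $\varphi$ starts at degree $k$ or later, and $|\varphi|\le1$. Hence

$$|E_*(\Lambda_\beta-1)(\Lambda_{\bar\beta}-1)|\le|\beta^T\bar\beta|^k .$$

Fix an integer $b$. At most a fraction $(s^2/p)^b\le p^{-b/3}$ of all $s$-subsets meet a given one in $b$ or more points. A greedy choice gives at least $p^{b/3}$ supports with smaller pairwise intersections. Put the value $s^{-1/2}$ on each support.

For a query $g$, we have $\operatorname{Var}_\beta g\ge\frac12\operatorname{Var}_*g$. The answer $E_*g$ is therefore admissible under $\beta$ unless

$$|E_\beta g-E_*g|>\epsilon(\operatorname{Var}_*g/2)^{1/2}.$$

Suppose this happens for $M$ members of the family. Sum their functions $\Lambda_\beta-1$ with the appropriate signs and apply the Cauchy–Schwarz inequality. This gives

$$M^2\epsilon^2/2\le M+M^2(b/s)^k.$$

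Since $s^k\epsilon^2\to\infty$, eventually $M\le4/\epsilon^2\le4p$.

Answer $E_*g$ whenever it is admissible. For each value of the algorithm's random seed, $A$ queries then produce the same transcript for all but $4pA$ members of the family. The average success probability is at most $(4pA+1)p^{-b/3}$. Since $b$ is arbitrary, Theorem 5 follows.

**The signal level.** For Remark 2, use the same model with $\beta^{(j)}=\sqrt{1-a^2}\,\mathbf e_1+a\mathbf e_j$ for $2\le j\le p$, where $\mathbf e_j$ are the coordinate vectors. The densities are bounded below and $\varphi$ is Lipschitz. The pairwise Kullback–Leibler divergences of the samples are therefore $O(na^2)$. Fano's inequality rules out consistent selection when $na^2\le c\log p$ and $p\to\infty$. ∎

### A.8 Proof of Proposition 1

Regard all coefficient vectors as elements of the space of distinct covariates, padding with zeros if $\iota=0$. Let $\Psi$ be the function whose size is to be bounded below in (C5). Put $\bar\beta=\beta_0$ for part (a) and $\bar\beta=\beta$ for part (b). Let $\Pi$ be the projection onto $\bar\beta^\perp$.

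On each hyperplane orthogonal to $\bar\beta$, the term involving $\phi$ is constant. The gradient of $\Psi$ within that hyperplane is $\eta'(U)a_1+a_2$, where

$$(a_1,a_2)=(v_z,\ \Pi v_x)\ \text{ in part (a)},\qquad (a_1,a_2)=(-\Pi\beta_0,\ \Pi(\alpha-\alpha_0))\ \text{ in part (b)}.$$

Put $A=\|a_1\|+\|a_2\|$. The constraints give $A\gtrsim\|v\|$ in part (a) and $A\gtrsim\operatorname{dist}(\gamma)$ in part (b). For $\iota=1$ this uses $\|\alpha_0\|\le K$ and the identities $\beta_0^Tv_x=-\alpha_0^Tv_z$ and $\beta^T(\alpha-\alpha_0)=-(\beta\mp\beta_0)^T\alpha_0$.

Both $\Psi$ and $U$ depend only on the projection $Y$ of the covariates onto $\operatorname{span}(\bar\beta,a_1,a_2)$. This vector is log-concave in dimension at most three, with bounded second moments and covariance bounded below. Its density is therefore bounded by a constant (Lovász and Vempala, 2007, Theorem 5.14).

The set on which $\|Y\|\le M$ and the density is at least $t$ is convex. Remove its boundary layer of width $t$. The remaining set has probability at least $1-C(M^{-2}+tM^3)$.

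Choose $M$ large and then $t$ small. If $\iota=1$, this set contains two points at which the values of $\eta'(U)$ differ by at least $c$. If $\iota=0$, it contains a point with $|\eta'(U)|\ge c$, and $a_1\perp a_2$. In either case it contains a point where $\|\eta'(U)a_1+a_2\|\gtrsim A$.

Since $\eta'$ is Lipschitz, there is a ball of fixed radius around this point on which the density is at least $t$ and the derivative of $\Psi$, in one fixed direction orthogonal to $\bar\beta$, is $\gtrsim A$. Integrating along lines in that direction gives

$$E\Psi^2\gtrsim A^2,\qquad E\min(|\Psi|,1)\gtrsim\min(A,1).$$

These are the two parts of (C5). ∎
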